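\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EE}{\overline{\mathbb{E}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{E}}

\title{Optimal log-averaged MSE in estimation of heavy tails:\\ a Szeg\H{o} formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bias reduced estimators of the Pareto tail index rest on a second-order limit for the deviation from the Pareto law. We determine what can be achieved without such a limit. The deviation is assumed to be of exact order $x^\rho$ in mean square for some $\rho<0$, to satisfy a mild growth bound, and to have a spectrum on the logarithmic scale. Estimators are compared through their normalized mean squared error (MSE), averaged over the sample size $n$ with weights $1/n$. The infimum of this risk over smooth kernel estimators is an explicit weighted geometric mean of the spectral density. One estimator, which knows neither $\rho$ nor the spectrum, does at least this well at every such tail. Conversely, for each spectral density, no estimator does better outside a null set of a Gaussian prior on tails with that density. This gives a necessary and sufficient condition on the spectral density for improving on the Hall--Welsh rate in the averaged sense. When the condition fails, the averaging cannot be dropped. The upper bound carries over to tail probability estimation.
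\end{abstract}

\section{Introduction}
Let $X_1,X_2,\ldots$ be independent observations from a distribution $F$ whose quantile function satisfies
\begin{equation}
Q(1-x^{-1})=C_0^{\xi}x^{\xi}\,(1+a(x)),\qquad a(x)\to0\mbox{ as }x\to\infty,
\label{model}
\end{equation}
with $\xi,C_0>0$. Replacing $X_i$ by $\max(X_i,1)$ leaves the tail unchanged, so we take $X_i\ge1$. Write $X_{1,n}\le\ldots\le X_{n,n}$ for the order statistics of the first $n$ observations. The Hill (1975) estimator of $\xi$,
$$
H_{k,n}={1\over k}\sum_{j=1}^k\log{X_{n-j+1,n}\over X_{n-k,n}},
$$
has variance about $\xi^2/k$ and a bias governed by $a$ near $n/k$. When $a(x)$ is of order $x^\rho$, $\rho<0$, these balance at $k\approx n^\gamma$ and give an MSE of order $n^{-\gamma}$, where
$$
q=1-2\rho,\qquad \gamma=1-1/q .
$$
Hall and Welsh (1984) showed that this rate is minimax, and Drees (2001) obtained sharp minimax bounds for a known envelope of the deviation. If $\rho$ is unknown, uniform guarantees lose a power of $\log\log n$ (Carpentier and Kim, 2015; Boucheron and Thomas, 2015; see also Lederer {\it et al.}, 2025).

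Bias reduction goes further by assuming that $|a|$ is regularly varying, the main case being the model of Hall (1982),
\begin{equation}
x^{-\rho}a(x)\to C_1\ne0 .
\label{Hall}
\end{equation}
The bias then has a known shape and can be fitted. This is done in Beirlant {\it et al.} (1999), Feuerverger and Hall (1999) and Caeiro {\it et al.} (2005), and by maximum likelihood in the extended Pareto distribution (EPD-ML) in Beirlant {\it et al.} (2009). Recent work allows the exponent to be weakly identified, but keeps the power form of the leading term (Zhou, 2026).

Maribe {\it et al.} (2016) placed a centred normal prior with variance $(k/n)^{-2\rho}$ on the EPD deviation parameter. With an oracle constant in that variance, their Bayes estimator follows the Hill estimator for small $k$ and is never worse than EPD-ML. They also stressed that this needs weaker conditions than earlier methods. Their prior treats the deviation at a threshold as a random quantity of a given size, which suggests three questions. If the deviation really does fluctuate from one threshold to the next, how small can the MSE be made? Can this value be reached without an oracle? Which property of a tail makes bias removal possible, if it is not \eqref{Hall}?

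We answer these questions for the MSE averaged logarithmically over the sample size. A sample of size $n$ reveals the deviation on a number of scales of order $\log n$, so the appropriate prior can in effect be learned from the sample itself. The optimal risk is given by a formula of the kind known from linear prediction theory. It is attained with no $\log\log n$ factor. This does not contradict the lower bounds above, which concern the worst $F$ at each $n$, whereas we keep $F$ fixed and average over $n$.

The tools are classical. Kernel estimators of $\xi$, and their optimization under a second-order condition, are due to Cs\"org\H{o} {\it et al.} (1985). The spectrum of an individual function is that of Wiener (1930). The extremal problem is solved with Szeg\H{o}'s theorem. Judging tail estimators on smaller subsamples goes back to Hall (1990). We combine estimators by exponential weights (Vovk, 1990; Cesa-Bianchi and Lugosi, 2006, Chapter 3), in the spirit of universal linear prediction (Singer and Feder, 1999). The lower bound adapts the van Trees argument (Gill and Levit, 1995), and its form follows the theorem of Le Cam (1953) that superefficiency is confined to a null set.

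The results are stated in section 2 and the estimator is constructed in section 3. Section 4 contains examples. All proofs are in the Appendix.

\section{The smallest attainable MSE}
Put $V(s)=\log Q(1-e^{-s})$ for $s>0$. Given $\rho<0$, define the normalized deviation $g$ by
\begin{equation}
V(s)=\xi\log C_0+\xi s+e^{\rho s}g(s),\qquad\mbox{that is,}\quad g(s)=e^{-\rho s}\log(1+a(e^s)).
\label{V}
\end{equation}
We write $F\in\G(\xi,\rho)$ if, as $s,S\to\infty$,
\begin{equation}
g(s)=O(\log s),\qquad 0<\liminf{1\over S}\int_S^{2S}g^2\le\limsup{1\over S}\int_S^{2S}g^2<\infty .
\label{class}
\end{equation}
No limit, constant sign or smoothness is required of $g$. Such an $F$ is said to {\it have a spectrum} if
$$
\Gamma(t)=\lim_{S\to\infty}{1\over S}\int_0^Sg(s)g(s+|t|)\,ds
$$
exists for all $t$ and is continuous. By Bochner's theorem $\Gamma(t)=\int e^{i\omega t}\mu(d\omega)$ for a finite symmetric measure $\mu$. We write its absolutely continuous part as $f(\omega)d\omega/(2\pi)$ and call $f$ the {\it spectral density} of $F$. Under \eqref{Hall}, $\mu$ is a mass $C_1^2$ at the origin and $f=0$.

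Without \eqref{Hall} the normalized MSE of an estimator sequence $T=(T_n)$ need not converge. We therefore use
\begin{equation}
\M(T,F)=\limsup_{N\to\infty}{1\over\log N}\sum_{n=2}^N{1\over n}\;n^{\gamma}\,\E_F(T_n-\xi)^2 .
\label{crit}
\end{equation}
This equals $\lim n^\gamma\E_F(T_n-\xi)^2$ whenever that limit exists.

Let $\K$ be the set of real $C^\infty$ functions $\phi$ on $\mathbb{R}$ with compact support and $\int\phi=1$. For $\phi\in\K$ and real $k>0$ consider the kernel estimator
\begin{equation}
T_{\phi,k,n}=\sum_{j=1}^{n-1}\phi\left(\log{k\over j}\right)\log{X_{n-j+1,n}\over X_{n-j,n}},
\label{kernel}
\end{equation}
and let $T_\phi$ be the sequence with $k=n^\gamma$. The choice $k=cn^\gamma$ amounts to a translation of $\phi$. With $\Phi(z)=\int\phi(v)e^{zv}dv$, put
\begin{equation}
\Q(\Phi)={\xi^2\over2\pi}\int|\Phi(\tfrac12+i\omega)|^2d\omega+\int(\rho^2+\omega^2)\,|\Phi(\rho+i\omega)|^2\mu(d\omega).
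\label{form}
\end{equation}
The first term will be the variance and the second the averaged squared bias. Finally let $\theta=\pi/q$ and, with $\exp(-\infty)=0$,
\begin{equation}
R(\xi,\rho,f)={\sin\theta\over\theta}\;\xi^{2\gamma}\,
\exp\left\{{\theta\sin\theta\over\pi}\int_{-\infty}^{\infty}{\log\{(\rho^2+\omega^2)f(\omega)\}\over\cosh(2\theta\omega)+\cos\theta}\,d\omega\right\}.
\label{R}
\end{equation}

\begin{theorem}
Let $F\in\G(\xi,\rho)$ have a spectrum, with spectral density $f$. Then $\M(T_\phi,F)=\Q(\Phi)$ for all $\phi\in\K$, and
$$
\inf_{\phi\in\K}\M(T_\phi,F)=R(\xi,\rho,f).
$$
\end{theorem}

The singular part of the spectrum thus costs nothing. A good kernel depends on $\xi$, $\rho$ and all of $\mu$, but none of these has to be known.

\begin{theorem}
The estimator $\hat\xi=(\hat\xi_n)$ of section 3, which depends on the data only, satisfies
$$
\M(\hat\xi,F)\le\inf_{\phi\in\K}\M(T_\phi,F)
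$$
for all $\xi>0$, $\rho<0$ and $F\in\G(\xi,\rho)$. If $F$ has a spectrum, then $\M(\hat\xi,F)\le R(\xi,\rho,f)$.
\end{theorem}

No lower bound for arbitrary estimators can hold at every single $F$, since an estimator may guess $\xi$. We give a bound at almost every $F$ under a prior. As in Maribe {\it et al.} (2016), the deviation at level $k$ is asymptotically normal with variance proportional to $(k/n)^{-2\rho}$, but now it varies with the level.

Fix $\rho<0$, $0<\xi_0<\xi_1$, and an even $f\ge0$ with $0<\int f<\infty$. Let $\xi$ be uniform on $(\xi_0,\xi_1)$. Let $g_0$ be an independent, measurable, centred stationary Gaussian process with spectral measure $f(\omega)d\omega/(2\pi)$. To turn $\xi s+e^{\rho s}g_0(s)$ into an increasing function, we smooth it and truncate its slope. Take an even $C^\infty$ probability density $\kappa$ supported in $[-1,1]$. Take a $C^\infty$ function $\Lambda$, bounded between two positive constants, with $0\le\Lambda'\le1$ and $\Lambda(x)=x$ on $[\xi_0/2,2\xi_1]$. With $s_z=s+z/(s+2)$, put
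\begin{equation}
W(s)=\xi s+\int e^{\rho s_z}g_0(s_z)\kappa(z)\,dz,\qquad V(s)=\int_0^s\Lambda(W'(v))\,dv .
\label{prior}
\end{equation}
The function $V$ defines a random distribution $F$, whose law we denote by $\Pi_f$.

\begin{theorem}
$\Pi_f$-almost every $F$ belongs to $\G(\xi,\rho)$ and has spectral measure $f(\omega)d\omega/(2\pi)$. For every estimator sequence $T$, which may depend on $\rho$ and $f$, the following hold for $\Pi_f$-almost every $F$:

(a) $\M(T,F)\ge R(\xi,\rho,f)$;

(b) if $R(\xi,\rho,f)>0$, then $\limsup_n n^\gamma\,\E_F(T_n-\xi)^2=\infty$.
\end{theorem}

By (a), the single estimator $\hat\xi$ is efficient, including the constant, under all the priors $\Pi_f$ at once. By (b), Theorem 2 would be false for any estimator if the average in \eqref{crit} were replaced by an upper limit. The weight in \eqref{R} is of exact order $e^{-2\theta|\omega|}$, so Theorems 2 and 3 give the following criterion.

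\begin{corollary}
Fix $\rho<0$ and an even integrable $f\ge0$. There is an estimator with $\M(T,F)=0$ for all $F\in\bigcup_\xi\G(\xi,\rho)$ with spectral density $f$ if and only if
\begin{equation}
\int_{-\infty}^\infty e^{-2\pi|\omega|/(1-2\rho)}\log f(\omega)\,d\omega=-\infty .
\label{criterion}
\end{equation}
In that case $\hat\xi$ is such an estimator.
\end{corollary}

For tail probabilities we insert $\hat\xi_n$, and the number $\hat k_n$ of section 3, in the estimator of Weissman (1978).

\begin{corollary}
Let $F\in\G(\xi,\rho)$ be continuous and have a spectrum. Let $0<p_n\le1/n$, $x_n=Q(1-p_n)$, $d_n=\log(n^{\gamma-1}/p_n)$ and $\hat p_n=(\hat k_n/n)(x_n/X_{n-\hat k_n,n})^{-1/\hat\xi_n}$. Then \eqref{crit}, with $T_n-\xi$ replaced by $\xi d_n^{-1}\log(\hat p_n/p_n)$, is at most $R(\xi,\rho,f)$.
\end{corollary}

\section{Construction of the estimator}
Fix $\phi_1,\phi_2,\ldots\in\K$ such that every $\phi\in\K$ is a $C^1$ limit of members of this list whose supports lie in a common compact interval. Sample sizes are grouped in blocks $I_l=\{n:2^{l^2}\le n<2^{(l+1)^2}\}$, $l\ge1$. In block $l$ we use
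$$
m=2^{l^2},\qquad S=l^2/\log\log(l+20),\qquad D=\lceil l^{1/4}\rceil .
$$

{\it The exponent.} From the first $m$ observations form $\hat V(s)=\log X_{m-\lfloor me^{-s}\rfloor,m}$ and
$$
J(x)={1\over S}\int_S^{2S}e^{-xs}\,|\hat V(s)-2\hat V(s+1)+\hat V(s+2)|\,ds .
$$
Let $\hat\rho$ be the smallest $x\in[-l,0]$ with $J(x)\le1$, or $0$ if there is none. Put $\hat\gamma=-2\hat\rho/(1-2\hat\rho)$.

{\it The pilot.} For $n\in I_l$ let
$$
\hat k_n=\min(n-1,\lceil n^{\hat\gamma}\rceil),\qquad\tilde\xi_n=H_{\hat k_n,n},\qquad h_n=l^{1/8}n^{-\hat\gamma/2}.
$$
Write $[x]_n$ for the point of $[\tilde\xi_n-h_n,\tilde\xi_n+h_n]$ nearest to $x$.

{\it The candidates.} These are the $l^4$ estimators \eqref{kernel} with $\phi\in\{\phi_1,\ldots,\phi_l\}$ and $k=n^{j/l^3}$, $1\le j\le l^3$. Denote them by $T^{(i)}_n$, $1\le i\le l^4$.

{\it The weights.} Starting from $n$, divide repeatedly by $2^D$ and round down, for as long as the result stays in $I_l$. This gives $n_0<\ldots<n_t=n$. The candidate computed from the first $n_j$ observations is scored against the pilot computed from the first $n_{j+1}$:
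\begin{equation}
\pi_{i,n}\propto\exp\left\{-{1\over8}\sum_{j<t}h_{n_j}^{-2}\left([T^{(i)}_{n_j}]_{n_j}-[\tilde\xi_{n_{j+1}}]_{n_j}\right)^2\right\},\qquad\sum_i\pi_{i,n}=1 .
\label{weights}
\end{equation}
These are the posterior probabilities for a uniform prior on the candidates and a normal working likelihood. Put $\bar\xi_n=\sum_i\pi_{i,n}[T_n^{(i)}]_n$, and let $\hat\xi_n$ be the point of $[1/l,l]$ nearest to $\bar\xi_n$.

The constants are chosen for the proof. Learning takes place on the scale $\log n$, and we make no claim about moderate sample sizes.

\section{Examples and comparison with existing estimators}
To first order, the Hill, EPD-ML and Bayes estimators studied by Maribe {\it et al.} (2016) are of the form \eqref{kernel}, with a kernel that jumps at the threshold. For $k=cn^\gamma$ their transforms are
\begin{equation}
\Phi(z)=c^{-z}\,{(1-\rho)(1-\alpha z)\over(1-z)(1-\rho-z)} .
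\label{rational}
\end{equation}
Here $\alpha=1/(1-\rho)$ for Hill and $\alpha=1/\rho$ for EPD-ML, while the Bayes estimators have intermediate values. The proof of Theorem 1 shows that $\Q(\Phi)>R$ for every function \eqref{rational} and every spectrum.

\begin{itemize}
\item {\it Hall's model}, which includes the Fr\'echet and Burr distributions. Here \eqref{form} reduces to the familiar asymptotic MSEs. EPD-ML has $\Phi(\rho)=0$, which removes the only atom of $\mu$ and multiplies the variance by $((1-\rho)/\rho)^2$. Letting $c\to\infty$ explains why $R=0$.
\item {\it Oscillating deviations}, such as $a(x)=x^\rho\cos(\omega_0\log x)$ for large $x$, with $\omega_0\ne0$. There is no second-order limit, and no function \eqref{rational} vanishes at $\rho+i\omega_0$. Still $R=0$. The same holds for every $F\in\G(\xi,\rho)$ with almost periodic $g$, and whenever $f$ vanishes on a set of positive measure.
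\item {\it Smooth random deviations}, with $f(\omega)=e^{-\omega^2}$. The process $g_0$ is analytic and so is determined by its past. Yet \eqref{criterion} fails, and the rate $n^{-\gamma}$ cannot be improved.
\item {\it Ornstein--Uhlenbeck deviations}, with $\xi=1$, $\rho=-1$ and $\Gamma(t)=e^{-|t|}/2$. Writing $\phi(v)=e^{-v}K(e^{-v})$ gives $\Q=\int_0^\infty K^2(u)(1+u^3)du$. The best kernel is proportional to $1/(1+u^3)$, with value $3\sqrt3/(2\pi)\approx0.83$, in agreement with \eqref{R}. At the best $c$, $\Q$ is about $1.19$ for Hill and $3.51$ for EPD-ML.
\end{itemize}

\section{Conclusion}
For tails in $\G(\xi,\rho)$ with a spectrum, the log-averaged MSE that can be guaranteed is \eqref{R}, and one data-driven estimator guarantees it for all of them. Bias removal is possible exactly under \eqref{criterion}, of which \eqref{Hall} is the simplest instance.

The results concern a fixed $F$ and are not uniform. The class \eqref{class} excludes $\rho=0$, and it excludes slowly varying factors in $a$ that tend to $0$ or $\infty$. When $R=0$ we do not determine the rate. For particular non-Gaussian deviations, nonlinear estimators may do better than \eqref{R}.

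\section{Appendix}
We represent $\log X_i=V(E_i)$ with independent standard exponential $E_i$. Let $E_{(1)}>\ldots>E_{(n)}$ be the first $n$ of them in decreasing order. The variables $Z_j=j(E_{(j)}-E_{(j+1)})$ are independent standard exponential. Put $r(s)=e^{\rho s}g(s)$, so that $|r(s)|\le Ce^{\rho s}\log(2+s)$, and set $g=0$ on the negative axis. With $\sigma_n=(\log n)/q$ we have
$$
ne^{-\sigma_n}=n^\gamma,\qquad e^{\rho\sigma_n}=n^{-\gamma/2}.
$$
The letters $c$ and $C$ denote positive constants. Events of probability $O(n^{-K})$ for every $K$ are called negligible.

\begin{lemma}
Let $F\in\G(\xi,\rho)$, $\phi\in\K$ and $\log(k/n^\gamma)=O((\log n)^{-1/2})$. Then
$$
n^\gamma\,\E(T_{\phi,k,n}-\xi)^2=\xi^2\int\phi^2(v)e^vdv+b_\phi^2(\sigma_n)+o(1),\qquad b_\phi(s)=\int\phi'(v)e^{\rho v}g(s+v)\,dv .
$$
\end{lemma}

{\it Proof.} Put $\sigma=\log(n/k)$ and $\psi(v)=-\phi'(v)e^v$. For large $n$, summation by parts gives
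$$
T_{\phi,k,n}=\xi\sum_j\phi(\log(k/j)){Z_j\over j}+\sum_j\delta_j\,r(E_{(j)}),\qquad\delta_j={1\over k}\psi(\log(k/j))+O(k^{-2}).
$$
Both sums run over $ck\le j\le Ck$, a range chosen to cover the support of $\phi$ with a margin. The first term has mean $\xi+O(1/k)$ and variance $k^{-1}\{\xi^2\int\phi^2e^v+o(1)\}$.

By the binomial Chernoff bound, outside a negligible event $|E_{(j)}-\log(n/j)|\le k^{-1/3}$ throughout this range. The second term then equals
$$
{1\over k}\sum_{i=1}^n\psi(E_i-\sigma)\,r(E_i)+O(k^{-5/6}\log\log n).
$$
On the negligible event both expressions are $O(n)$, as $r$ is bounded. The displayed sum of independent terms has variance $O(k^{-2}(\log\log n)^2)$ and mean
$$
-\int\phi'(s-\sigma)r(s)\,ds=-n^{-\gamma/2}\left\{b_\phi(\sigma_n)+O(|\sigma-\sigma_n|\log\log n)\right\}.
$$
Since $b_\phi(\sigma_n)=O(\log\log n)$, all cross terms are $o(n^{-\gamma})$. \qed

Both $b_\phi$ and $b_\phi'$ are $O(\log s)$, so Lemma 1 gives
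\begin{equation}
\M(T_\phi,F)=\xi^2\int\phi^2(v)e^vdv+\limsup_{S\to\infty}{1\over S}\int_0^Sb_\phi^2 .
\label{Mphi}
\end{equation}

\vspace{0.3cm}
{\it Derivation of Theorem 1.} By Plancherel's theorem the first terms of \eqref{form} and \eqref{Mphi} agree. By dominated convergence the second term of \eqref{Mphi} equals
$$
\iint\phi'(v)\phi'(v')e^{\rho(v+v')}\Gamma(v-v')\,dv\,dv' .
$$
Since $\int\phi'(v)e^{zv}dv=-z\Phi(z)$, this is the second term of \eqref{form}.

Thus $\Q(\Phi)=\int|\Phi|^2d\nu$ for a measure $\nu$ on the boundary of the strip $\Sigma=\{\rho<\Re z<1/2\}$, and the constraint is $\Phi(0)=1$. Consider
$$
B(z)={\sin\theta z\over\sin\theta(1-z)},\qquad B'(z)={\theta\sin\theta\over\sin^2\theta(1-z)} .
$$
The function $B$ is a M\"obius transform of $e^{2i\theta z}$, has modulus one on both boundary lines, and vanishes at $0$. Hence it maps $\Sigma$ conformally onto the unit disc, and the harmonic measure of $\Sigma$ at $0$ is $d\beta=|B'|\,|dz|/(2\pi)$. On the left line $\beta$ has density
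$$
{\theta\sin\theta\over\pi\{\cosh(2\theta\omega)+\cos\theta\}}
$$
and mass $1/q$. The right line has mass $\gamma$.

The absolutely continuous part of $\nu$ has $\beta$-density $\nu'=\xi^2/|B'|$ on the right line and $\nu'=(\rho^2+\omega^2)f/|B'|$ on the left line. For a harmonic function of polynomial growth on $\bar\Sigma$, the $\beta$-mean is the value at $0$. In particular $\int\log|B'|\,d\beta=\log(\theta/\sin\theta)$, and so
$$
\exp\int\log\nu'\,d\beta=R(\xi,\rho,f).
$$

Suppose that $\Phi$ is bounded and holomorphic on $\bar\Sigma$ with $\Phi(0)=1$. Then $\int\log|\Phi|\,d\beta\ge0$, and Jensen's inequality gives
$$
\Q(\Phi)\ge\int|\Phi|^2\nu'\,d\beta\ge R .
$$
Equality requires $R>0$ and $|\Phi|^2$ proportional to $|B'|$ on the right line, where $|B'|$ decays exponentially. This excludes the functions \eqref{rational}.

For the converse we use Szeg\H{o}'s theorem (Hoffman, 1962, Chapter 4). It states that if $\lambda$ is a finite measure on the unit circle, whose absolutely continuous part has density $\lambda'$ with respect to normalized arc length, then the infimum of $\int|p|^2d\lambda$ over polynomials with $p(0)=1$ is the geometric mean of $\lambda'$.

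Apply this to the image under $B$ of the finite measure $|e^{z^2}|^2d\nu$. Since $\int\Re z^2\,d\beta=0$, there are functions $\Psi(z)=p(B(z))e^{z^2}$ with $\Psi(0)=1$ and $\Q(\Psi)$ arbitrarily close to $R$. Each $\Psi$ is holomorphic for $2\rho<\Re z<1$, with Gaussian decay on closed substrips. By Fourier inversion and a shift of contour, $\Psi(z)=\int\psi(v)e^{zv}dv$, where $\psi(v)e^{xv}$ is a Schwartz function for every $x\in[\rho,1/2]$.

Multiply $\psi$ by smooth cut-off functions of increasing width. The transforms converge to $\Psi$ at $0$ and in $L^2(\nu)$. Taking the real part of a kernel does not increase $\Q$, because $\nu$ is symmetric under conjugation. After division by their integrals we obtain members of $\K$ with $\Q$ arbitrarily close to $R$. \qed

\vspace{0.3cm}
{\it Derivation of Theorem 2.} We work in block $l$ and let $l\to\infty$.

{\it Step 1: the exponent.} We have $V(s)-2V(s+1)+V(s+2)=e^{\rho s}\tilde g(s)$, where
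$$
\tilde g(s)=g(s)-2e^\rho g(s+1)+e^{2\rho}g(s+2),\qquad g(s)=\sum_{j\ge0}(j+1)e^{\rho j}\tilde g(s+j).
$$
Hence $\int_S^{2S}|g|\le C\int_S^{2S}|\tilde g|+C\log S$. Together with \eqref{class} this yields
$$
{c\over\log S}\le{1\over S}\int_S^{2S}|\tilde g|\le C\log S .
$$
Note that $e^{S}=m^{o(1)}$. By the Dvoretzky--Kiefer--Wolfowitz inequality there is an event $\Omega_l$, with negligible complement, on which
$$
V(s-m^{-1/4})\le\hat V(s)\le V(s+m^{-1/4}),\qquad S\le s\le2S+2 .
$$
As $V$ is monotone, $\int_S^{2S+2}|\hat V-V|\le CSm^{-1/4}$ on $\Omega_l$. For $|x-\rho|\le1$ it follows that
$$
J(x)={1\over S}\int_S^{2S}e^{(\rho-x)s}|\tilde g(s)|\,ds+O(m^{-1/5}).
$$
With $\delta=2(\log\log S)/S$ we get $J(\rho+\delta)<1<J(\rho-\delta)$ for large $l$. So $|\hat\gamma-\gamma|=O(l^{-2}(\log\log l)^2)$ on $\Omega_l$. Uniformly on $\Omega_l$ and in $n\in I_l$, therefore,
\begin{equation}
n^{\hat\gamma-\gamma}=m^{\hat\gamma-\gamma}(1+o(1)),\qquad m^{\hat\gamma-\gamma}=l^{o(1)} .
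\label{ratio}
\end{equation}

{\it Step 2: the pilot.} On $\Omega_l$ we have $k_-\le\hat k_n\le k_+$, with deterministic integers $k_\pm=n^\gamma l^{o(1)}$. Moreover
\begin{equation}
H_{k,n}=\xi\bar Z_k+{1\over k}\sum_{j\le k}\{r(E_{(j)})-r(E_{(k+1)})\},\qquad\bar Z_k={1\over k}\sum_{j\le k}Z_j .
\label{hill}
\end{equation}
Doob's inequality for the reversed martingale $\bar Z_k$ gives $\E\sup_{k\ge k_-}|\bar Z_k-1|^4\le Ck_-^{-2}$. Also $E_{(k_++1)}\ge\log(n/k_+)-1$ outside a negligible event. Thus
\begin{equation}
\E\{1_{\Omega_l}(\tilde\xi_n-\xi)^4\}\le l^{o(1)}n^{-2\gamma},\qquad n\in I_l .
\label{pilot}
\end{equation}

{\it Step 3: the weights.} For real $x\in[m,2^Dm)$ put $n_j=\lfloor2^{jD}x\rfloor$, $0\le j\le t$, where $n_t$ is the last of these in $I_l$. The predecessors of $n_j$ used in \eqref{weights} are exactly $n_0,\ldots,n_{j-1}$. Put $y_j=\tilde\xi_{n_{j+1}}$ for $j<t$, and $y_t=\xi$. The function $e^{-u^2/8}$ is concave on $[-2,2]$, so
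$$
\sum_i\pi_{i,n_j}\exp\left\{-{([T^{(i)}_{n_j}]_{n_j}-[y_j]_{n_j})^2\over8h_{n_j}^2}\right\}\le\exp\left\{-{(\bar\xi_{n_j}-[y_j]_{n_j})^2\over8h_{n_j}^2}\right\}.
$$
The product over $j$ of the left sides telescopes to an average over the $l^4$ candidates. Keep one term of that average and use that projections are contractions. For every $i$,
$$
\sum_jh_{n_j}^{-2}(\bar\xi_{n_j}-[y_j]_{n_j})^2\le\sum_jh_{n_j}^{-2}(T^{(i)}_{n_j}-y_j)^2+32\log l .
$$
By \eqref{ratio}, on $\Omega_l$ this becomes
\begin{equation}
\sum_jn_j^\gamma(\bar\xi_{n_j}-[y_j]_{n_j})^2\le(1+o(1))\sum_jn_j^\gamma(T^{(i)}_{n_j}-y_j)^2+l^{1/4+o(1)} .
\label{regret}
\end{equation}

For random arrays $Y_j(x)$ define the seminorm
$$
\|Y\|^2=\E\left\{1_{\Omega_l}\int_m^{2^Dm}\sum_jn_j^\gamma Y_j^2(x)\,{dx\over x}\right\}.
$$
If $Y_j(x)=Y_{n_j}$, this equals $\sum_{n\in I_l}\log(1+1/n)\,n^\gamma\,\E(1_{\Omega_l}Y_n^2)$, and the weights $\log(1+1/n)$ sum to $O(l)$. By \eqref{pilot},
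$$
\|y-\xi\|^2\le l^{1+o(1)}2^{-D\gamma}=o(1).
$$
Next, $|[y_j]_{n_j}-\xi|\le|y_j-\xi|+|[\xi]_{n_j}-\xi|$ and $|[\xi]_n-\xi|\le(\tilde\xi_n-\xi)^2/h_n$. So \eqref{ratio} and \eqref{pilot} give $\|[y]-\xi\|^2\le l^{3/4+o(1)}$. The last term of \eqref{regret} integrates to at most $l^{1/2+o(1)}$. By the triangle inequality,
\begin{equation}
\|\bar\xi-\xi\|\le(1+o(1))\,\|T^{(i)}-\xi\|+o(\sqrt l),
\label{block}
\end{equation}
uniformly in $i$.

{\it Step 4: summation.} For large $l$ we have $|\hat\xi_n-\xi|\le\min(l,|\bar\xi_n-\xi|)$, so the complement of $\Omega_l$ does not contribute. Fix a kernel $\phi$ in the list. In each large block choose the candidate with this kernel and with $|j/l^3-\gamma|\le l^{-3}$. By Lemma 1 its normalized MSE differs from that of $T_\phi$ by $o(1)$.

Square \eqref{block} and sum over $l\le L$, noting that $\log N\sim L^2\log2$ for $N\in I_L$. This gives $\M(\hat\xi,F)\le\M(T_\phi,F)$. By \eqref{class}, \eqref{Mphi} and Minkowski's inequality, $\M(T_\phi,F)$ is continuous under $C^1$ convergence with common compact support. The bound therefore extends to all of $\K$. \qed

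\vspace{0.3cm}
{\it Derivation of Theorem 3.}

{\it Step 1: the random tail.} Put $g(s)=e^{-\rho s}(W(s)-\xi s)$. Since
$$
W(s)-\xi s=\int e^{\rho v}g_0(v)\,(s+2)\,\kappa((s+2)(v-s))\,dv,
$$
the process $g$ is smooth and centred Gaussian, and $g^{(i)}(s)$ has standard deviation $O((1+s)^i)$. The supremum of $|g'|$ on $[j,j+1]$ then has mean $O(j^2)$, so it is $O(j^4)$ almost surely. Gaussian tail bounds on a grid of mesh $j^{-4}$ give $g(s)=O(\log s)$ almost surely. Also $W'\to\xi$, so $V-W$ is eventually constant and \eqref{V} holds with this $g$ for large $s$.

The process $g_0$ is ergodic because its spectral measure has no atoms. Write $g_0=g_1+g_2$, where $g_1$ is the convolution of $g_0$ with a narrow smooth density of compact support. Then $\E g_2^2(0)$ can be made arbitrarily small. By the ergodic theorem the empirical autocorrelation of $g_1$ converges to its covariance at all rational lags. This extends to all lags because $g_1'$ has a finite mean square.

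The linear map $g_0\mapsto g$ is bounded for the seminorm $\limsup_S(S^{-1}\int_0^S|\cdot|^2)^{1/2}$, by Jensen's inequality. It changes $g_1$ by $o(1)$ at infinity, since $g_1$ and $g_1'$ are $O(\log s)$. So $g-g_1$ has seminorm at most $C(\E g_2^2(0))^{1/2}$ almost surely. Hence $\Gamma$ exists and is the covariance of $g_0$. As $\Gamma(0)>0$, \eqref{class} holds.

We shall also need a moment bound. We have $|\Lambda(W')-W'|\le C(W'-\xi)^2$. For $s'\ge s$, the variable $V(s')-V(s)-\xi(s'-s)$ therefore has $L^4(\Pi_f)$ norm at most $Ce^{\rho s}$. Let $H^*$ be the projection of $H_{\lceil n^\gamma\rceil,n}$ on $[\xi_0,\xi_1]$. Conditioning on the $E_i$ in \eqref{hill} shows that
\begin{equation}
Y_n=n^{\gamma/2}(H^*-\xi)\quad\mbox{has a bounded fourth moment}
\label{Y}
\end{equation}
under the joint law of $F$ and the data.

{\it Step 2: a least favourable direction.} We may assume $R>0$. Fix $\xi_*\in[\xi_0,\xi_1)$ and put $R_*=R(\xi_*,\rho,f)$. From now on $\EE$ denotes joint expectation given $\xi>\xi_*$. For $\phi\in C_c^\infty$ let $\zeta_\phi=-\int\phi'(v)e^{\rho v}g_0(v)\,dv$. The inequality $\Q\ge R$ proved above says that
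$$
R_*\left(\int\phi\right)^2\le\xi_*^2\int\phi^2e^v+\E\zeta_\phi^2 .
$$
By the Riesz representation theorem there are a function $\eta$, and a variable $G$ in the closed linear span of $g_0$, such that $\int\phi=\int\phi\eta+\E(G\zeta_\phi)$ for all $\phi$, and
\begin{equation}
I+\tau^2\le1/R_*,\qquad\mbox{where}\quad I=\xi_*^{-2}\int\eta^2(v)e^{-v}dv,\quad\tau^2=\E G^2 .
\label{dual}
\end{equation}
Put $\chi(v)=\E\{Gg_0(v)\}$. The identity means that $v-e^{\rho v}\chi(v)$ is locally absolutely continuous with derivative $\eta$. We have $\tau>0$, since otherwise $\eta=1$ and $I=\infty$.

Fix $A\ge0$, put $\sigma=\sigma_n+A$, and let $G_n$ be the translate of $G$ by $\sigma$. Then
$$
g_0=\tau^{-2}G_n\,\chi(\cdot-\sigma)+g^\perp,
$$
with $g^\perp$ independent of $G_n$. Holding $g^\perp$ fixed, let $\partial$ be the derivative with respect to $(\xi,G_n)$ in the direction $(e^{\rho\sigma},-\tau^2)$. Since $\kappa$ is even,
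$$
\partial W'(s)=e^{\rho\sigma}\eta_n(s),\qquad\eta_n(s)=\int\eta(s_z-\sigma)\left(1-{z\over(s+2)^2}\right)\kappa(z)\,dz .
$$
Let $m_n(ds)=\eta_n^2(s)e^{\sigma-s}ds$ on $[0,\infty)$. Jensen's inequality and the substitution $v=s_z-\sigma$ give, for each $s_1\ge1$,
$$
m_n[0,s_1]\le C\int_{-\infty}^{s_1+1-\sigma}\eta^2e^{-v}dv\to0,\qquad m_n[s_1,\infty)\le(1+C/s_1)\,\xi_*^2I .
$$

{\it Step 3: the information in the data.} The density of $\log X$ at $V(s)$ is $e^{-s}/V'(s)$. It is positive on $(0,\infty)$ and smooth in $(\xi,G_n)$. Put $\psi=\partial V/V'$, so that $\psi(0)=0$. At the fixed point $V(s)$, the derivative $\partial$ of the survival function is $e^{-s}\psi(s)$. The score of the sample is thus $\dot\ell_n=\sum_{i\le n}(\psi-\psi')(E_i)$. Since
$$
(\psi-\psi')^2e^{-s}=\psi'^2e^{-s}-(\psi^2e^{-s})',
$$
the score is centred with variance at most $I_n=n\int\psi'^2e^{-s}ds$, whenever $I_n$ is finite. Now
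$$
|\psi'(s)|\le e^{\rho\sigma}\left\{{|\eta_n(s)|\over V'(s)}+C|W''(s)|\int_0^s|\eta_n|\right\},\qquad\left(\int_0^s|\eta_n|\right)^2\le e^{s-\sigma}m_n[0,s],
$$
and $ne^{2\rho\sigma}=e^{\sigma-qA}$. Hence
$$
(e^{qA}I_n)^{1/2}\le\left(\int{dm_n\over V'^2}\right)^{1/2}+C\left(\int_0^\infty W''(s)^2\,m_n[0,s]\,ds\right)^{1/2}.
$$
The first integral is uniformly bounded. Its upper limit is at most $I$ almost surely, because $V'\to\xi>\xi_*$. The second integral tends to $0$ in mean by dominated convergence. Therefore
\begin{equation}
\EE(I_n-e^{-qA}I)_+\to0 .
\label{info}
\end{equation}

{\it Step 4: a weighted van Trees inequality.} Fix $M>0$. Let $T_n'$ be the projection of $T_n$ on the interval $H^*\pm Mn^{-\gamma/2}$, and put $U_n=n^{\gamma/2}(T_n'-\xi)$. Separating the cases $|Y_n|\le M$ and $|Y_n|>M$ gives
\begin{equation}
U_n^2\le\min\{n^\gamma(T_n-\xi)^2,4M^2\}+4Y_n^4/M^2 .
\label{trunc}
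\end{equation}

Let $w\in[0,1]$ be a smooth, compactly supported function of $\xi\in(\xi_*,\xi_1)$ and of finitely many integrals $\int\varphi_ig_0$ with $\varphi_i\in C_c^\infty$. By the Riemann--Lebesgue lemma, the covariances of these integrals with $G_n$ tend to $0$. So $\partial w\to0$ uniformly, and $w$ and $G_n$ are asymptotically independent.

Let $p$ be the $\mathcal N(0,\tau^2)$ density $p_0$, or a probability density that is the square of a $C_c^\infty$ function. Put $\mathcal I(p)=\int p'^2/p$ and $u_n=(p/p_0)(G_n)$. The variables $u_n$ are uniformly bounded, and $\EE(wu_n)\to\EE w$.

The integral of $\partial\{w\,p(G_n)\,\E_FU_n\}$ over $(\xi,G_n)$ with respect to Lebesgue measure is zero. Differentiation under $\E_F$ is justified on almost every line by Fubini's theorem, since $T_n'$ is bounded and $\EE I_n<\infty$. As $\partial U_n=-e^{\rho A}$ for fixed data, we obtain
$$
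e^{\rho A}\,\EE(wu_n)=\EE\left[wu_nU_n\left\{\dot\ell_n-\tau^2{p'\over p}(G_n)\right\}\right]+\EE(u_nU_n\,\partial w).
$$
The last term tends to $0$ by \eqref{Y} and \eqref{trunc}. Apply the Cauchy--Schwarz inequality to the other term, using $\E_F\dot\ell_n=0$ and \eqref{info}:
$$
\liminf_n\EE(wu_nU_n^2)\ge K(A,p)\,\EE w,\qquad K(A,p)={e^{2\rho A}\over e^{-qA}I+\tau^4\mathcal I(p)} .
$$
Put $L_n=\E_F\min\{n^\gamma(T_n-\xi)^2,4M^2\}$. By \eqref{Y} and \eqref{trunc},
\begin{equation}
\liminf_n\EE(wu_nL_n)\ge K(A,p)\,\EE w-C_p/M^2,
\label{vt}
\end{equation}
with $C_p$ independent of $w$ and $M$. Since $u_n$ and $L_n$ are bounded, approximation in $L^1$ extends both \eqref{vt} and the relation $\EE(wu_n)\to\EE w$ to all measurable functions $w$ of $F$ with values in $[0,1]$.

{\it Step 5: conclusion.} For (a) take $A=0$ and $p=p_0$. Then $u_n=1$, and $K(0,p_0)\ge R_*$ by \eqref{dual}. Average \eqref{vt} logarithmically, apply the reversed Fatou lemma to the bounded averages of $L_n$, and let $M\to\infty$. This gives
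$$
\EE\{w\,\M(T,F)\}\ge R_*\,\EE w .
$$
Taking for $w$ the indicator of $\{\M(T,F)<R_*\}$ shows that $\M(T,F)\ge R_*$ almost surely on $\{\xi>\xi_*\}$. Let $\xi_*$ run through the rationals and use the continuity of $R$ in $\xi$.

For (b) take $\xi_*=\xi_0$. Let $w$ be the indicator of the event that $n^\gamma\E_F(T_n-\xi)^2\le K_0$ for all $n\ge K_0$. If $\EE w>0$, then \eqref{vt} with $M\to\infty$ gives $K_0\ge K(A,p)$ for all $A$ and $p$. Dilating $p$ makes $\mathcal I(p)$ arbitrarily small, so $IK_0\ge e^{(2\rho+q)A}=e^A$ for every $A$. This is impossible. Hence the event is null for every integer $K_0$. \qed

\vspace{0.3cm}
{\it Derivation of Corollary 2.} With $k=\hat k_n$,
$$
\hat\xi_n\log{\hat p_n\over p_n}=(\hat\xi_n-\xi)\log{k\over np_n}+\left\{\xi\left(E_{(k+1)}-\log{n\over k}\right)+r(E_{(k+1)})-r\left(\log{1\over p_n}\right)\right\}.
$$
The variable $E_{(k+1)}$ is a tail sum of independent exponentials. So Doob's inequality, used as for \eqref{pilot}, shows that on $\Omega_l$ the term in braces has $L^2$ norm at most $l^{o(1)}n^{-\gamma/2}$. After division by $\hat\xi_nd_n\ge cl$ this is $o(n^{-\gamma/2})$.

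On $\Omega_l$ we also have $\log(k/(np_n))=d_n(1+o(1))$. By \eqref{pilot}, the event $|\hat\xi_n-\xi|>1/l$ has probability at most $n^{-2\gamma+o(1)}$, while $|1-\xi/\hat\xi_n|\le Cl$ always. Thus $\xi(\hat\xi_n-\xi)/\hat\xi_n$ has mean square $(1+o(1))\E(\hat\xi_n-\xi)^2+o(n^{-\gamma})$.

Off $\Omega_l$, use $|\log(\hat p_n/p_n)|/d_n\le Cl(1+\log X_{n,n})$ and the Cauchy--Schwarz inequality. The result now follows from Theorem 2. \qed

\end{document}
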